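# Online Budgeted Social Choice from Rankings Alone: Optimal Distortion under Adversarial Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents arrive in adversarial order and rank $m$ candidates according to hidden utilities. A decision maker irrevocably fills a slate of size $k$, and each agent is served from the slate as it stands at her arrival. Both ordinal information and irrevocability are known to cost welfare. We ask whether the two losses compound, and find that this depends on how utilities are normalized.

For unit-sum utilities they do not. With $k=1$, the optimal online distortion is $(\kappa+o(1))\sqrt m$, the same order as offline. We characterize $\kappa$ exactly by a variational problem and show that $1.81<\kappa<2.11$. For unit-range and approval utilities they do: the optimal distortion rises from $\Theta(\sqrt m)$ to $(1+o(1))\sqrt{m\ln m}$.

Finally, we determine the optimal distortion, up to absolute constants, for every slate size and every symmetric norm.

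## Introduction

Consider a library that can afford permanent subscriptions to $k$ of $m$ databases. Patrons visit one at a time. Each can rank the databases but cannot say how much they are worth to her. A subscription bought early may be the wrong one, and a subscription bought late does nothing for the patrons who have already left.

Oren and Lucier (2014) introduced this kind of problem as *online budgeted social choice*. The library faces two handicaps, each of which has been studied separately.

- **Ordinal information.** Even if all rankings are known in advance, choosing one candidate loses a factor $\Theta(\sqrt m)$ of the optimal welfare. This factor is called the *distortion*.
- **Irrevocability.** Even if arriving agents reveal their utilities, an adversarial order forces a loss of $\Omega(\log m/\log\log m)$.

Oren and Lucier treat hidden utilities only under random arrivals, where a short sample reveals the population and the second handicap essentially disappears. Under adversarial arrivals both handicaps are present, and one might expect the losses to multiply. Do they?

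**Results.** The table summarizes our answer. Every online entry has matching upper and lower bounds.

| Utilities | Slate | Offline (known) | Online, adversarial order |
|---|---|---|---|
| unit-sum | $k=1$ | $\Theta(\sqrt m)$ | $(\kappa+o(1))\sqrt m$ |
| unit-range, approval | $k=1$ | $\Theta(\sqrt m)$ | $(1+o(1))\sqrt{m\ln m}$ |
| unit $\ell_p$ norm | $k=1$ | $O(\sqrt m)$ | $\Theta(\sqrt{m\min\{p,\log m\}})$ |
| unit-sum | any $k$ | $\Theta(\min\{\sqrt m,m/k\})$ | $\Theta(\min\{\sqrt m,m/k\})$ |

For unit-sum utilities, then, seeing every ranking in advance improves the worst-case guarantee by only a constant factor, whatever the slate size. The two standard normalizations, which have the same order of distortion offline, separate online. The last two rows are instances of one formula covering all symmetric norms and all $k$ (Theorem 6).

All upper bounds come from a single algorithm, which makes one pass over the agents, stores $O(m)$ numbers, and works for any number of agents. For unit-sum utilities and $k=1$, an explicit version has distortion below $2.11\sqrt m$. To identify the exact constant, we build an adversary showing that no online algorithm asymptotically beats the best tuning of ours.

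## Related Work

The closest result is due to Oren and Lucier (2014). They obtain distortion $O(\sqrt{m\log m})$ for unit-sum utilities and $k=1$, assuming random order and more than $m^3$ agents. We remove the logarithm and both assumptions.

Distortion was introduced by Procaccia and Rosenschein (2006). Boutilier et al. (2015) proved the offline $\Omega(\sqrt m)$ bound. We borrow their use of harmonic scores mixed with a uniform lottery, and their use of indifferent agents in lower bounds. Ebadian et al. (2024) proved a matching $O(\sqrt m)$ bound for a class containing all our normalizations. Their rule uses the stable lotteries of Cheng et al. (2020), which are computed from the entire profile. Borodin et al. (2022) settled the offline unit-sum problem for committees.

Ghasemi, Seddighin, and Seddighin (2026) and Fujii, Oh, and Sakaue (2026) study distortion when *candidates* arrive online before a fixed electorate. In our model the *agents* arrive, and each is served immediately.

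With observable payoffs, irrevocable selection goes back to Awerbuch et al. (1996), who let selection probabilities grow exponentially with past performance. Our algorithm adapts that idea and the multiplicative updates of online set cover (Alon et al. 2009). For unit-sum utilities we use a different growth law, which avoids the usual logarithm.

Two of our lower bounds use random elimination, a standard device (e.g., Karp, Vazirani, and Vazirani 1990). The third sets prices from inventory levels, in the spirit of approachability (Blackwell 1956) and backpressure (Tassiulas and Ephremides 1992).

## Preliminaries

Let $A$ be a set of $m\ge2$ candidates. Fix a norm on $\mathbb R^A$ that is invariant under permutations and sign changes. Let $\varphi(j)$ be the norm of a vector with $j$ ones and zeros elsewhere, scaled so that $\varphi(1)=1$. The function $\varphi$ is non-decreasing and subadditive.

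Agent $t\in[n]$ has a utility vector $u_t\ge0$ of norm one. She reports a ranking consistent with it, in which $a$ has position $\mathrm{rk}_t(a)$. Monotonicity of the norm and the triangle inequality give
$$u_t(a)\le \frac1{\varphi(\mathrm{rk}_t(a))},\qquad \sum_a u_t(a)\ge1 .$$
The $\ell_1$ norm gives *unit-sum* utilities, with $\varphi(j)=j$. The $\ell_\infty$ norm gives *unit-range* utilities, with $\varphi(j)=1$. Unit-range utilities with values in $\{0,1\}$ are *approval* utilities.

**The online problem.** After seeing the ranking of agent $t$, the algorithm chooses a slate $S_t\supseteq S_{t-1}$ with $|S_t|\le k$, where $S_0=\emptyset$. Write $u_t(S)=\max_{a\in S}u_t(a)$, with $u_t(\emptyset)=0$, and
$$ALG=\sum_t u_t(S_t),\qquad OPT=\max_{|S|\le k}\sum_t u_t(S).$$
The input is fixed before the algorithm's random choices. The algorithm has distortion at most $D$ if $D\cdot\mathbb E[ALG]\ge OPT$ on every input. Let $D(m,k)$ be the infimum of the achievable distortions, for the worst $n$.

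As in the algorithms of Oren and Lucier, $n$ is known. Some such knowledge is needed. Otherwise the adversary could present $m$ blocks of rapidly growing length, each wanting only its own candidate, and stop after any block. This forces distortion arbitrarily close to $m/k$.

**Masses and deficits.** We work with non-negative *mass vectors* $q_0\le q_1\le\dots\le q_n$ on $A$, and write $q_t(S)=\sum_{a\in S}q_t(a)$. Let $Q_t(a)$ be the $q_t$-mass of the candidates that agent $t$ ranks weakly above $a$. The *deficit* of $a$ is
$$\delta(a)=\sum_t\frac{(1-Q_t(a))^+}{\varphi(\mathrm{rk}_t(a))}.$$
It bounds the utility for $a$ that the masses leave uncovered, since
$$u_t(a)\le u_t(a)\min\{1,Q_t(a)\}+\frac{(1-Q_t(a))^+}{\varphi(\mathrm{rk}_t(a))}.\tag{1}$$

**Rounding.** Suppose the masses are computed online and a bound $M\ge q_n(A)$ is known. Draw a uniform point of $[0,M]$ in advance. Lay the initial masses, and then each increment, end to end in this interval, and select the candidate whose piece covers the point. At most one candidate is selected, and $a$ has been selected by time $t$ with probability $q_t(a)/M$.

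## The Unit-Range Model: A Lower Bound

We first show that the two losses can compound.

**Proposition 1.** *For unit-range utilities, $D(m,1)\ge(1-o(1))\sqrt{m\ln m}$. This holds even for approval utilities.*

*Proof.* Set $N=\lfloor\sqrt m\rfloor$, $N_0=\lceil\ln m\rceil$ and $G=\lceil\sqrt{m/\ln m}\,\rceil$. Form $G$ disjoint *pools* of $N$ candidates. The remaining candidates form a set $Z$ of $(1-o(1))m$ *decoys*. Let
$$\tau=2|Z|\,N!,\qquad H=\sum_{i=N_0+1}^N\frac1i=\left(\tfrac12-o(1)\right)\ln m.$$

The pools are presented one after another, each in stages $i=N,N-1,\dots,N_0+1$. In stage $i$ the pool has $i$ *live* members, and $\tau/i$ agents arrive. Each ranks a decoy first, then the live members, then everything else in a fixed order. Every decoy comes first equally often. Half of the agents list the live members in a fixed order, and half in the reverse order. After the stage, a uniformly random live member dies. Thus $n=G\tau H$.

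Choose a pool uniformly, independently of the rankings, and let $a^*$ be a uniformly random one of its $N_0$ survivors. The agents of that pool approve the prefix of their ranking that ends at $a^*$. All other agents approve only their first choice. Then $OPT\ge\tau H$.

Selecting a decoy earns at most $n/|Z|$. Selecting a dead candidate, or one whose pool has finished, earns nothing.

Suppose instead that the algorithm selects a live $b$ in stage $i_0$ of its pool, taking $i_0=N$ if that pool has not started. With probability $1-1/G$ this is not the chosen pool, and $b$ earns nothing. Otherwise, $b$ is live in stage $i\le i_0$ with probability $i/i_0$, and equals $a^*$ with probability $1/i_0$. A live candidate other than $a^*$ is approved by exactly half of a stage. The expected gain is therefore at most
$$\frac1G\sum_{i=N_0+1}^{i_0}\frac\tau i\cdot\frac{i+1}{2i_0}\le\frac{\tau}{2G}\Big(1+\frac1{N_0}\Big).$$
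Averaging the distortion guarantee over the random input gives
$$D(m,1)\ge\min\Big\{\frac{|Z|}{G},\ \frac{2GH}{1+1/N_0}\Big\}=(1-o(1))\sqrt{m\ln m}.\qquad\square$$

## The Deficit Algorithm

Our algorithm increases the mass of a candidate as its deficit accumulates. The rate is set by a *growth function*: a Borel function $h:[0,1)\to[0,\infty)$ that vanishes exactly at $0$. For a starting mass $s\in[0,1)$, define
$$I_s(h)=\int_s^1\frac{dx}{h(x)},\qquad C(h)=\sup\sum_j\frac{h(x_j)(1-x_1-\dots-x_j)}{\varphi(j)}.$$
The supremum is over non-negative sequences of length at most $m$ with sum less than $1$. The algorithm requires both quantities to be finite.

> **Algorithm 1: Online mass update**
>
> **Input:** growth function $h$, starting mass $s$, rate $\lambda>0$.
>
> 1. Set $q(a)\leftarrow s$ for every $a$.
> 2. When an agent reports $a_1\succ\dots\succ a_m$, set $y\leftarrow0$. For $j=1,\dots,m$:
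>    - If $y+q(a_j)\ge1$, stop processing this agent.
>    - Otherwise find $x\in(q(a_j),1-y)$ with $\displaystyle\int_{q(a_j)}^x\frac{dz}{h(z)}=\lambda\,\frac{1-y-x}{\varphi(j)}$.
>    - Set $q(a_j)\leftarrow x$ and $y\leftarrow y+x$.

The equation has a unique solution, because its left side increases continuously from zero while its right side decreases to zero. Let $q_t$ be the mass vector after agent $t$.

**Theorem 2.** *For every norm, growth function $h$ and starting mass $s$,*
$$D(m,1)\le ms+2\sqrt{m\,I_s(h)\,C(h)}.$$

The proof rests on the following tradeoff between mass and deficit.

**Lemma 3.** *Algorithm 1 satisfies $\delta(a)\le I_s(h)/\lambda$ for every $a$, and $q_n(A)\le ms+\lambda nC(h)$.*

*Proof.* If agent $t$ updates $a$, then $Q_t(a)$ is the value $y+x$ in the update equation. Her contribution to $\delta(a)$ is therefore $\lambda^{-1}\int_{q_{t-1}(a)}^{q_t(a)}dz/h(z)$. If she does not update $a$, then $Q_t(a)\ge1$ and she contributes nothing. Masses stay below $1$, so summing gives the first claim.

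The candidates updated by agent $t$ form a prefix of her ranking. For each such $a_j$, choose $\xi_j\in(q_{t-1}(a_j),q_t(a_j))$ at which $1/h$ is at most its average over that interval. Then
$$q_t(a_j)-q_{t-1}(a_j)\le\lambda h(\xi_j)\frac{1-Q_t(a_j)}{\varphi(j)}\le\lambda h(\xi_j)\frac{1-\xi_1-\dots-\xi_j}{\varphi(j)}.$$
The $\xi_j$ sum to less than $1$, so the agent adds at most $\lambda C(h)$ mass. $\square$

*Proof of Theorem 2.* Write $I=I_s(h)$ and $C=C(h)$. Set $\theta=\sqrt{IC/m}$ and $\lambda=I/(\theta n)$. Run Algorithm 1 and round the masses $\theta+q_t(a)$. By Lemma 3, their total is at most
$$M=m\theta+ms+IC/\theta=ms+2\sqrt{mIC},$$
and every deficit is at most $\theta n$. For every candidate $a$, inequality (1) gives
$$M\,\mathbb E[ALG]=\sum_{t,b}(\theta+q_t(b))u_t(b)\ge\theta n+\sum_tQ_t(a)u_t(a)\ge\sum_tu_t(a).\qquad\square$$

**Corollary 4.** *For unit-range utilities, and for approval utilities, $D(m,1)=(1+o(1))\sqrt{m\ln m}$.*

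*Proof.* Take $h(x)=x$ and $s=m^{-1/2}$. Then $I_s(h)=\frac12\ln m$ and $C(h)\le\int_0^1(1-x)\,dx=\frac12$. Theorem 2 gives $\sqrt{m\ln m}+\sqrt m$, which matches Proposition 1. $\square$

## The Unit-Sum Model

The logarithm in Corollary 4 comes from the divergence of $\int_0^1 dx/x$. When $\varphi(j)=j$, we can afford a growth function that behaves like $\sqrt x$ near zero, and the integral converges.

Let $\overline C(h)$ be defined as $C(h)$ with $\varphi(j)=j$, but over sequences of any finite length. Define the absolute constants
$$c^*=\inf_h I_0(h)\,\overline C(h),\qquad\kappa=2\sqrt{c^*}.$$

**Theorem 5.** *For unit-sum utilities, $(\kappa-o(1))\sqrt m\le D(m,1)\le\kappa\sqrt m$. The lower bound holds for every $n\ge m$. Moreover, $\pi/\sqrt3\le\kappa<2.11$.*

The upper bound on $D(m,1)$ is Theorem 2 with $s=0$. We first estimate $\kappa$, and then prove the lower bound.

### Estimating the constant

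Take $h(x)=\sqrt{1-(1-x)^3}\,/(1-x)$. Given a sequence $(x_j)$, put $y_j=1-x_1-\dots-x_j$, so that $y_0=1$ and $0<y_j\le1-x_j$. The function
$$y\mapsto\frac{(y+x)^3-y^3}{y^2}=3x+\frac{3x^2}y+\frac{x^3}{y^2}$$
is non-increasing and equals $h(x)^2$ at $y=1-x$. Hence $h(x_j)^2y_j^2\le y_{j-1}^3-y_j^3$. These terms sum to at most $1$, so Cauchy–Schwarz gives $\overline C(h)\le\pi/\sqrt6$. Also,
$$I_0(h)=\int_0^1\frac{y\,dy}{\sqrt{1-y^3}}=\frac{\Gamma(2/3)\Gamma(1/2)}{3\,\Gamma(7/6)}<0.863.$$
Thus $c^*<1.11$ and $\kappa<2.11$.

Conversely, for any $h$, constant sequences give $\overline C(h)\ge h(x)\sum_j(1/j-x)^+$. Dividing by $h(x)$ and integrating yields $c^*\ge\sum_j1/(2j^2)=\pi^2/12$.

### Optimality among all online algorithms

An arbitrary algorithm need not follow any growth function. The adversary therefore maintains one of its own. It sorts candidates by accumulated deficit, prices each level by its scarcity, and reads a growth function off the prices. The definition of $c^*$ then supplies an expensive ranking.

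*Proof of the lower bound.* Fix $\eta\in(0,1/20)$ and set
$$J=\lceil\eta^{-4}\rceil,\quad\varepsilon=\frac{\eta^2}J,\quad B=\Big\lceil\frac J{\eta^2\varepsilon}\Big\rceil,\quad P=J(B+1),\quad K=\Big\lceil\frac{2P^2}{\eta\varepsilon}\Big\rceil.$$
Let $m$ be large in terms of $\eta$, and let $n\ge m$. Consider an algorithm with distortion $D$. We may assume that $D\le3\sqrt m$.

Put $q_t(a)=D\Pr[a\in S_t]$. These masses are non-decreasing, total at most $D$, and depend only on the first $t$ rankings. An input built by consulting them does not depend on the algorithm's realized choices, so it is a legitimate oblivious input.

Split $A$ into a set $W$ of $\lceil m^{3/4}\rceil$ *working* candidates and the remainder $Z$. Each agent will rank $J$ working candidates first, called the *occupants* of positions $1,\dots,J$. She then ranks $Z$, and then the rest. The construction will ensure that the occupants have total mass at most $2$ just before she arrives.

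**Step 1: deficits force mass onto $Z$.** Fix a candidate $a$. If $Q_t(a)<1$, give agent $t$ uniform utility on the prefix ending at $a$. Otherwise give her uniform utility on the occupants together with $Z$.

The $q_t$-mass of agent $t$'s occupants, summed over $t$, is at most $2n+D\le3n$. The distortion guarantee therefore gives
$$0\ge\sum_t\Big(u_t(a)-\sum_bq_t(b)u_t(b)\Big)\ge\delta(a)-\frac{n(q_n(Z)+3)}{|Z|}.$$
With $\delta^*=\max_a\delta(a)$, we obtain
$$q_n(Z)\ge\frac{|Z|\,\delta^*}n-3,\qquad\text{and hence}\qquad\delta^*\le\frac{4n}{\sqrt m}.\tag{2}$$

**Step 2: shelves and prices.** The adversary maintains a scale $\Delta$, initially $\Delta_0=\eta n/\sqrt m$. Each working candidate is either *retired* or on one of the *shelves* $0,\dots,B$. All start on shelf $0$. A candidate on shelf $b$ will always have accumulated deficit at least $b\Delta/B$.

Let $n_b$ be the number of candidates on shelf $b$, and let $g(y)=\min\{1,(2-y/K)^+\}$. The input is built in rounds. At the start of each round, fix the prices $p_0=0$ and $p_b=g(n_b)$ for $b\ge1$. Shelf $B$ will be empty at that moment, so $p_B=1$.

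For $x\in[0,1)$, let $b(x)$ be the least $b$ with $p_{b+1}>x$. Then $p_{b(x)}\le x<p_{b(x)+1}$. Define the growth function
$$h(x)=\min\big\{B\,(p_{b(x)+1}-p_{b(x)}),\ \sqrt x/\eta\big\}.$$
The set on which $b(x)=b$ lies in $[p_b,p_{b+1})$, so $I_0(h)\le1+2\eta$. It follows that $\overline C(h)\ge c^*/(1+2\eta)>c^*-3\eta$. Choose a sequence $(x_j)$ whose value in the definition of $\overline C(h)$ exceeds $c^*-3\eta$.

Truncate this sequence, or pad it with zeros, to length $J$. By Cauchy–Schwarz and $h(x)\le\sqrt x/\eta$, truncation loses at most $1/(\eta\sqrt J)\le\eta$. The same argument gives $\sum_jh(x_j)/j\le2/\eta$. Since $J\varepsilon=\eta^2$, we conclude that
$$\sum_{j\le J}h(x_j)\,d_j\ge c^*-6\eta,\qquad\text{where }\ d_j=\frac{(1-x_1-\dots-x_j-J\varepsilon)^+}j.\tag{3}$$

**Step 3: playing a round.** A round consists of $T=\lfloor\varepsilon\Delta/2\rfloor$ agents, unless it ends early. Position $j$ is filled from shelf $b(x_j)$, always with a candidate not yet used in this round. Occupants still count as being on their shelves. There are three rules.

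- *Retirement.* Just before and just after each agent, check whether the occupant of some position $j$ has mass greater than $p_{b(x_j)}+\varepsilon$. If so, retire one such occupant and end the round.
- *Promotion.* If the check after an agent passes, every occupant that has gained deficit at least $\Delta/B$ since taking its position moves up one shelf and is replaced.
- *Reset.* If shelf $B$ is non-empty when the round ends, multiply $\Delta$ by $1+\eta$ and return all unretired working candidates to shelf $0$.

These rules preserve the deficit invariant. They also keep the occupants' mass before each arrival at most $\sum_jx_j+J\varepsilon<2$.

We check that candidates never run out. An agent adds at most $1$ to any deficit, so each position sees at most $B$ promotions per round. A round therefore uses at most $P$ candidates. A requested shelf $b\ge1$ has price below $1$, and so holds more than $K\ge P$ candidates.

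For shelf $0$, note that promotions go only to shelves of positive price. Each shelf $b\ge1$ thus holds at most $2K+P$ candidates. At most $D/\varepsilon=O_\eta(\sqrt m)$ candidates retire, so shelf $0$ always holds at least $P$.

A round with no agents retires a candidate, so there are finitely many such rounds. The construction therefore reaches $n$ agents, and we stop it there.

**Step 4: every round is costly.** Define
$$\Phi=\sum_{a\text{ retired}}(\text{mass of $a$ at retirement})+\sum_{b=1}^B\int_0^{n_b}g(y)\,dy.$$
The second sum lies in $[0,2KB]$. During a round, before any reset, the counts $n_b$ change by at most $2P$ in total. Since $g$ is $(1/K)$-Lipschitz, valuing these changes at the round's fixed prices makes an error of at most $2P^2/K\le\eta\varepsilon$. At those prices, a promotion from position $j$ adds at least $h(x_j)/B\ge0$ to $\Phi$, and a retirement adds at least $\varepsilon$.

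A round ending in retirement thus increases $\Phi$ by at least $(1-\eta)\varepsilon$.

In a full round without retirement, the occupant of each position $i$ has mass at most $x_i+\varepsilon$ after every agent. Each agent therefore adds at least $d_j$ to the deficit of the occupant of position $j$. An occupant gains at most $\Delta/B+1$ before being replaced, so position $j$ sees at least $Td_j/(\Delta/B+1)-1$ promotions. By (3) and $h\le1/\eta$, the increase in $\Phi$ is at least
$$\frac T{\Delta+B}(c^*-6\eta)-\frac J{\eta B}-\eta\varepsilon.$$
Here $J/(\eta B)\le\eta\varepsilon$. Also $T/(\Delta+B)\to\varepsilon/2$ as $m\to\infty$, because $\Delta\ge\eta\sqrt m$. So for large $m$, every completed round increases $\Phi$ by at least $c\varepsilon/2$, where $c=c^*-11\eta>0$.

**Step 5: adding up.** Let $\Delta_f$ be the final scale. A reset at scale $\Delta$ certifies that $\delta^*\ge\Delta$. Hence $\Delta_f\le\Delta_0+(1+\eta)\delta^*$, and by (2) there are $O_\eta(1)$ resets. Each reset lowers $\Phi$ by at most $2KB$. At least $2n/(\varepsilon\Delta_f)-1$ rounds are completed, so
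$$q_n(W)\ge\frac{cn}{\Delta_f}-O_\eta(1).$$
On the other hand, (2) gives
$$q_n(Z)\ge\frac{|Z|\,\Delta_f}{(1+\eta)n}-\eta\sqrt m-3.$$
Adding the two bounds and applying the AM–GM inequality,
$$D\ge2\sqrt{\frac{c\,|Z|}{1+\eta}}-\eta\sqrt m-O_\eta(1).$$
Since $|Z|=(1-o(1))m$ and $\eta$ is arbitrarily small, the theorem follows. $\square$

**Remark.** The constant $\kappa$ is strictly larger than its offline counterpart. This follows from an equilibrium argument of the kind used for stable lotteries (Cheng et al. 2020; Charikar et al. 2025).

For a fixed mass vector $q$ of total $M$, let $f_a(q)=\sum_t(1-Q_t(a))^+$. Kakutani's theorem gives a $q$ supported on the maximizers of $f_a(q)$. Then $M\max_af_a=\sum_aq(a)f_a\le n/2$, so all deficits are at most $n/(2M)$. The proof of Theorem 2 now gives offline distortion $M+m/(2M)$. At $M=\sqrt{m/2}$ this is $\sqrt{2m}<1.42\sqrt m$, whereas $\kappa>1.81$.

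## The Extension to Larger Slates and Other Norms

For an arbitrary symmetric norm and $1\le k\le m$, define
$$r=\frac mk,\qquad R=\max\{r,\varphi(m)\},\qquad\Lambda_L=\sum_{\ell=0}^{L-1}\frac1{\varphi(2^\ell)}.$$

**Theorem 6.** *With absolute implied constants, and with $L$ ranging over integers,*
$$D(m,k)=\Theta\Big(\min_{0\le L\le\lceil\log_2r\rceil}\big\{r2^{-L}+\sqrt{R\Lambda_L}\big\}\Big).$$

### The algorithm

*Proof of the upper bound.* For $L=0$, choose a uniformly random $k$-set at the start. It contains each agent's favorite with probability $1/r$.

For $L\ge1$, let $s=4^{-L}$. Set $h(x)=x\varphi(2^\ell)$ on $[4^{-\ell-1},4^{-\ell})$ for $0\le\ell<L$, and $h(x)=x$ below $s$. Then $I_s(h)=\Lambda_L\ln4\le2\Lambda_L$.

We claim that $h(x)/\varphi(j)\le x+2/j^2$. This is clear if $x<s$, or if $x$ lies in an interval with $2^\ell\le j$. Otherwise, subadditivity gives $\varphi(2^\ell)\le2^{\ell+1}\varphi(j)/j$, and so $h(x)/\varphi(j)\le2^{1-\ell}/j\le2/j^2$. It follows that $C(h)<5$.

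Run Algorithm 1 with $\lambda=(k/n)\sqrt{R\Lambda_L}$. By Lemma 3,
$$M=k\big(1+r2^{-L}+5\sqrt{R\Lambda_L}\big)\ge\max\{k,q_n(A)\}.$$
Fill the $k$ slots independently. With probability $\frac12$, a slot takes a uniformly random candidate at the start. Otherwise it rounds the masses using the bound $M$.

Recall that $1-(1-y)^k\ge\frac12\min\{1,ky\}$ for $y\in[0,1]$. Because of the uniform slots, $S_t$ meets the top $j$ candidates of agent $t$ with probability at least $\frac14\min\{1,j/r\}\ge\varphi(j)/(4R)$. Write $u_t$ as a combination of the indicators of her top-$j$ sets, with coefficients $\alpha_j\ge0$. The triangle inequality gives $\sum_j\alpha_j\varphi(j)\ge1$. Hence
$$\mathbb E[ALG]\ge\frac n{4R}.$$

Because of the rounding slots, $S_t$ contains a candidate ranked weakly above $a$ with probability at least $\frac k{4M}\min\{1,Q_t(a)\}$. Apply (1) to each agent's favorite member of an optimal slate, and sum over agents:
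$$OPT\le\frac{4M}k\,\mathbb E[ALG]+\frac{2k\Lambda_L}\lambda\le\Big(\frac{4M}k+8\sqrt{R\Lambda_L}\Big)\mathbb E[ALG].$$
Since $R\Lambda_L\ge1$, this is the required bound. $\square$

### The matching lower bound

We again use pools, but now they overlap in time, so that pools of many sizes appear in the same ranking.

*Proof of the lower bound.* We always have $D(m,k)\ge1$, so assume $r>1$. Let $L\ge1$ be least such that $X:=r2^{-L}\le\sqrt{R\Lambda_L}$. Then $L\le\lceil\log_2r\rceil$, and the expression in the theorem is at most $4X$ at $L-1$. It suffices to prove $D(m,k)\ge X/24$, and we may assume $X\ge1$.

Let $G=\lfloor X\rfloor$. Create $k$ *lanes*, each with $G$ pools of size $2^{L-1}$, all disjoint. The remaining candidates form a set $Z$ of at least $m/2$ decoys.

There are $T=G+L-1$ steps. In every lane, all members of pool $e$ become live at step $e$. After each step, a uniformly random half of each pool's live members die, and a sole live member dies too. Thus pool $e$ has $2^\ell$ live members at step $e+L-1-\ell$.

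In each step, each lane sends a block of $|Z|$ agents, one per decoy. An agent ranks her decoy first, then the live candidates of her lane with older pools first, then the rest. All remaining ties follow a fixed order. Hence $n=kT|Z|$.

Choose $e\in[G]$ uniformly, independently of the rankings. Call an agent *keen* if she arrives while pool $e$ has live members.

- A keen agent has equal utility on the prefix ending with the last live member of pool $e$, and zero elsewhere. When that pool has $2^\ell$ live members, the prefix has length in $(2^\ell,2^{\ell+1}]$. The common utility then lies between $1/(2\varphi(2^\ell))$ and $1/\varphi(2^\ell)$.
- Every other agent values only her decoy if $R=r$. Otherwise she values every candidate at $1/\varphi(m)=1/R$.

Taking the last survivor of pool $e$ in each lane gives $OPT\ge k|Z|\Lambda_L/2$.

In any block, at most $k\le2|Z|/r$ agents find their decoy on the slate. So the agents who are not keen contribute at most $2n/R$ to $ALG$. Keen agents who find their decoy contribute at most $k^2\Lambda_L$.

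For the remaining keen agents, let $Y_\sigma$ count the live candidates on the slate at the end of step $\sigma$, before deaths. These agents contribute at most
$$|Z|\sum_{\ell<L}\frac{Y_{e+L-1-\ell}}{\varphi(2^\ell)}.$$
Given the past, a live candidate survives a step with probability at most $\frac12$. Each selected candidate is therefore counted in at most two steps in expectation, and $\mathbb E\sum_\sigma Y_\sigma\le2k$. Since $e$ is independent of the $Y_\sigma$, the expected contribution is at most $2k|Z|\Lambda_L/G$.

Dividing the three contributions by the lower bound on $OPT$ gives
$$\frac1{D(m,k)}\le\frac{4T}{R\Lambda_L}+\frac4r+\frac4G.$$
As $X\ge1$, we have $L\le\log_2r\le2\sqrt r$, and so $T\le3\sqrt{R\Lambda_L}$. The right side is at most $12/X+4/X+8/X=24/X$. $\square$

**Corollary 7.** *The optimal distortion is:*

- $\Theta(\min\{\sqrt m,m/k\})$ *for unit-sum utilities;*
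- $\Theta\big(\sqrt{(m/k)\log(2m/k)}\big)$ *for unit-range utilities;*
- $\Theta\big(\sqrt{m\min\{p,\log m\}}\big)$ *for unit $\ell_p$ norm and $k=1$, uniformly in $p\ge1$.*

*Proof.* For $L\ge1$, the pair $(R,\Lambda_L)$ is respectively $(m,\Theta(1))$, $(r,L)$ and $(m,\Theta(\min\{p,L\}))$. The first claim follows directly. For the other two, the upper bound comes from $L=\lceil\log_2r\rceil$. For the lower bound, either $L\ge\frac14\log_2r$ or $r2^{-L}\ge r^{3/4}$. $\square$

## Conclusions and Future Directions

When only rankings are observed, the additional price of irrevocability depends on how much utility an agent can assign to a candidate far down her list. For $k=1$, the distortion is of order $\sqrt{m\sum_{\ell<\log_2 m}1/\varphi(2^\ell)}$. The sum is bounded for unit-sum utilities and logarithmic for approvals.

We have not found a closed form for $\kappa$, and our results for $k>1$ do not determine leading constants. It would also be interesting to know how many buybacks, in the sense of Oren and Lucier, are needed to remove the logarithm for approval utilities.
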